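# Few Neurons Mean a Small Norm: On the Converse of Barron's Theorem for Quadratic and Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of quadratic neurons has been explained through their Barron space: a function of small Barron norm can be approximated by a number of neurons that does not depend on the dimension. Comparing neuron types requires the converse. *If few neurons approximate a function, must it be close to a function of small Barron norm?* Existing inverse theorems assume a bound on the weights. For Gaussian inputs, we prove the converse with no assumption on weights, activations, or depth. Suppose a function in the Sobolev unit ball is approximated within $\epsilon$ by any network whose first layer has $N$ polynomial neurons of degree $D$. Then it is within $\epsilon+\eta$ of a function of degree-$D$ Barron norm $O_{D,\eta}(N^{5D^2/\eta^2})$, in every dimension. The order $\eta^{-2}$ of the exponent is optimal, and the theorem also holds for the compact quadratic neuron of Fan et al. We then show that, for every function in the unit ball of the quadratic Barron space, the width needed by a shallow conventional network is the square of its approximate conventional Barron norm. This holds up to logarithmic factors and an arbitrarily small change of accuracy. In particular, one spherical quadratic neuron is worth $\Theta(d^4)$ conventional neurons at error $0.1$.

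## 1 Introduction

Most artificial networks are built from one kind of neuron, an inner product followed by an activation. Quadratic neurons [2] replace the inner product by a quadratic function, and polynomial neurons allow higher degrees. To choose among these designs, one would like to know which functions each can approximate with few neurons.

Fan et al. [1] proposed an answer through Barron spaces. Following [3], [4], they attached a norm to the quadratic neuron and showed that functions of bounded norm are approximated at a dimension-free rate. They then treated each Barron space as the exact class on which its neuron avoids the curse of dimensionality, and concluded that quadratic neurons are intrinsically more efficient [1, Theorem 5]. However, the inverse theorems used in that argument concern sequences of networks with uniformly bounded norms. They say nothing about a network with few neurons and large weights. The question underlying the comparison is therefore open. *Does the Barron norm account for everything that a few neurons can do?*

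For conventional neurons, the dimension-free version of this question is easy, since $N$ neurons see only an $N$-dimensional subspace. Quadratic neurons admit no such reduction, and they can hide information at arbitrarily small scales. Consider

$$q_1=x_1x_2,\qquad q_2=x_3x_4,\qquad q_3=x_1x_3,\qquad q_4=x_2x_4+\delta x_5^2 .$$

As $\delta\to0$, these features become orthonormal, and any fixed Lipschitz function of them ceases to depend on $x_5$. Yet $x_5^2=(q_4-q_1q_2/q_3)/\delta$. A converse theorem must therefore find new features. It must also exclude the possibility that such cancellations produce something that no well-conditioned quadratic network of comparable size can approximate.

We resolve the question for Gaussian inputs. There are two contributions.

- **A converse of Barron's theorem for every degree (Theorem 1).** For targets in the Sobolev unit ball, three quantities are polynomially equivalent, uniformly in the dimension: the first-layer width of an arbitrary network, the width of a shallow ReLU network, and the approximate Barron norm. Thus Barron balls describe exactly the targets that are free of the curse of dimensionality.

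- **The exchange rate between quadratic and conventional neurons (Theorems 2 and 3).** On the quadratic Barron ball, Barron's bound on the number of conventional neurons is tight for each individual function, up to logarithmic factors. For the spherical neuron we determine the exact order of this number.

## 2 Related Works

**Barron spaces and weight bounds.** The direct theorem is due to Barron [3]. Inverse theorems under a uniform norm bound appear in [4], [5], and for quadratic neurons in [1]. Vardi and Shamir [6] remove large weights from conventional ReLU networks, at the price of greater depth and a polynomial dependence on the dimension. Hsu et al. [7] approximate Lipschitz functions of $d$ variables with $d^{O(1/\epsilon^2)}$ neurons. For $D=1$, Theorem 1 follows from the same idea after restriction to the span of the first-layer weights. Its new content is the case $D\ge2$.

**Lower bounds for particular targets.** Eldan and Shamir [8] constructed a radial function that is hard for shallow conventional networks. Their method was adapted to quadratic neurons in [9], [10], where the lower bound of [10] against quadratic networks covers radial neurons only. Nichani et al. [11] show that the ReLU of a quadratic form requires large width or large weights. Bortolotto et al. [12] give a Gaussian depth separation with bounded parameters, and [13] gives lower bounds for arbitrary ridge profiles under product distributions. These works exhibit hard functions, whereas Theorems 1 and 2 apply to every target in a ball.

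**Techniques.** The rank count in Lemma 1 is Kayal's method of shifted partial derivatives [14]. We make it stable in $L^2$ and independent of the dimension. Robust lower bounds for superpositions of Gaussian states were recently obtained in quantum information [15], [16]. The flattening bound in Section 3.4 is classical; see [17]. Regularity lemmas for Gaussian polynomials [18], [19] replace polynomials by approximations, which an arbitrary outer function need not tolerate. The small subalgebras of Ananyan and Hochster [20] are exact but carry no norm estimates.

## 3 Theory of Efficiency

### 3.1 Preliminaries

Throughout, $x$ is a standard Gaussian vector in $\mathbb R^d$ and $\sigma(t)=\max(t,0)$. We write $\|\cdot\|$ for the $L^2$ norm of a function and for the Euclidean norm of a vector or tensor. Constants $C,c>0$ may depend on degrees, tensor orders, and accuracy parameters. They never depend on $d$, $N$, or the functions involved.

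Let $\mathcal P_\ell$ be the space of real polynomials of degree at most $\ell$. Let $\mathcal Q\subset\mathcal P_2$ be the set of pre-activations of the neuron in [1], [2]:

$$(w_1^\top x+b_1)(w_2^\top x+b_2)+w_3^\top(x\odot x)+b_3 .$$

A *neuron type* is either $\mathcal F=\mathcal P_D$ with $D\geq 1$, or $\mathcal F=\mathcal Q$, in which case $D=2$. Conventional neurons have type $\mathcal P_1$.

**Definition 1 (Network).** A *network with $N$ first-layer neurons of type $\mathcal F$* is a square-integrable function $G=\Phi(q_1,\dots,q_N)$, where $N\ge1$, $q_l\in\mathcal F$, and $\Phi$ is Borel measurable.

The function $\Phi$ absorbs the activations and all later layers, whatever their type, width, depth, or weights.

**Definition 2 (Barron norm).** The norm $\|g\|_{\mathcal B(\mathcal F)}$ is the infimum of the total variation of signed measures $m$ on $\{v\in\mathcal F:\|v\|\le1\}$ with $g=\int\sigma(v)\,dm(v)$. The *approximate Barron norm* is

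$$B_{\mathcal F}(f,\epsilon)=\inf\{\|g\|_{\mathcal B(\mathcal F)}:\|f-g\|\le\epsilon\}.$$

We normalize pre-activations in $L^2$, as suits Gaussian inputs, whereas [1] uses $\ell^1$ norms of the weights. Sampling $N$ neurons independently from the normalized $|m|$ gives the direct theorem [3], [1]: there is a network $g_N=\sum_{l\le N}c_l\sigma(v_l)$, with $v_l\in\mathcal F$, such that

$$\|g-g_N\|\le 2\|g\|_{\mathcal B(\mathcal F)}/\sqrt N. \tag{1}$$

We use standard facts of Gaussian analysis [21]. With $y$ an independent copy of $x$, put

$$H_n(x)=\mathbb E_y(x+\mathrm iy)^{\otimes n},\qquad I_n(T)=\langle T,H_n(x)\rangle,\qquad \Psi_n(F)=\mathbb E[F H_n].$$

The entries of $H_n$ are Wick products of coordinates. Every $F\in L^2$ has the orthogonal expansion $F=\sum_nF_n$, where

$$F_n=\frac{I_n(\Psi_n(F))}{n!},\qquad \|\Psi_n(F)\|=\sqrt{n!}\,\|F_n\|,\qquad \|I_n(T)\|\le\sqrt{n!}\,\|T\|. \tag{2}$$

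Jointly Gaussian standard vectors $x,x'$ are *$u$-correlated* if $\mathbb E\,x x'^\top=uI$. For such vectors,

$$\mathbb E\langle\nabla F(x),\nabla F(x')\rangle=\sum_{n\ge1}nu^{n-1}\|F_n\|^2. \tag{3}$$

In particular, $\|F-\sum_{n\le m}F_n\|^2\le\|\nabla F\|^2/(m+1)$. Finally, hypercontractivity gives

$$\mathbb P(|v|>\tau)\le Ce^{-c\tau^{2/D}}\qquad (v\in\mathcal P_D,\ \|v\|\le1). \tag{4}$$

The $n$ index positions of a tensor $T\in(\mathbb R^d)^{\otimes n}$ are called its *legs*. For $A\subset[n]$, let $\|T\|_A$ be the operator norm of the matrix whose rows are indexed by the legs in $A$ and whose columns are indexed by the other legs.

**Definition 3 (Admissible tensors and the split norm).** For type $\mathcal P_D$, all tensors of orders $1,\dots,D$ are *admissible*. For type $\mathcal Q$, the admissible tensors are the vectors and the diagonal matrices.

- For a leg $j$, let $[T]_j=\max\langle T,a\otimes w\rangle$. Here $a$ is an admissible unit tensor on a set of legs containing $j$, and $w$ is any unit tensor on the remaining legs.
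- An *atom* is a product of admissible unit tensors along a partition of all the legs. The *split norm* $\|T\|_{\rm sp}$ is the least $\sum|c_l|$ over representations $T=\sum c_la_l$ by atoms.

For type $\mathcal P_D$, we have $[T]_j=\max\{\|T\|_A:j\in A,\ |A|\le D\}$. For type $\mathcal P_1$, the split norm is the usual nuclear norm $\|T\|_*$.

### 3.2 Efficiency: What a First Layer Can See

The gradient of $\Phi(q_1,\dots,q_N)$ is a combination of $N$ polynomial vector fields, with coefficients that we cannot control. The following lemma uses this structure without estimating the coefficients. The variable $z$ is needed only for type $\mathcal Q$.

**Lemma 1.** *Let $z$ be a standard Gaussian vector independent of $x$, possibly of dimension zero. Let $G=\Phi(q_1(x),\dots,q_N(x),z)$, where $q_l\in\mathcal P_D$ and $\Phi$ is $C^1$ with a gradient of polynomial growth. Let $V(x,z)\in\mathbb R^d$ be a polynomial vector field of degree at most $L$ in $x$. For $0<\rho\le1/16$,*

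$$|\mathbb E\langle\nabla_xG,V\rangle|^4\le16^L N\rho^{1-D}\,\|G\|^4\;\mathbb E\langle V(x,z),V(x',z')\rangle^2, \tag{5}$$

*where $x,x'$ are $\frac{2\sqrt\rho}{1+\rho}$-correlated, and $z,z'$ are independent copies, independent of $(x,x')$.*

*Proof.* **Step 1: Two identities.** Let $\mu$ be the centered Gaussian measure on $\mathbb R^d$ with covariance $\frac{1-\rho}{1+\rho}I$, and let $(h_\beta)$ be its orthonormal Hermite basis. Let $F$ have polynomial growth, and let $r,s\in(0,1)$ satisfy $rs=\rho$. Then

$$(1-\rho)^d\sum_\beta\rho^{|\beta|}\int h_\beta^2F\,d\mu=\mathbb E F(x), \tag{6}$$

$$(1-\rho)^d\sum_{\beta,\beta'}r^{|\beta|}s^{|\beta'|}\Big(\int h_\beta h_{\beta'}F\,d\mu\Big)^2=\mathbb E F(x)F(x''), \tag{7}$$

where $x,x''$ are $\frac{r+s}{1+\rho}$-correlated.

Both identities compare product measures, so it suffices to check $d=1$. Rescale $\mu$ to variance one. Mehler's formula states that

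$$K_r(a,b):=\sum_kr^kh_k(a)h_k(b)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\Big).$$

Hence $(1-\rho)K_\rho(a,a)\,d\mu(a)$ is a Gaussian probability measure of variance $\frac{1+\rho}{1-\rho}$. Likewise, $(1-\rho)K_rK_s\,d\mu\,d\mu$ is a Gaussian probability measure under which $(a\pm b)/\sqrt2$ are independent with variances $\frac{(1\pm r)(1\pm s)}{1-\rho}$. Undoing the rescaling gives (6) and (7). Termwise integration is valid because $\|Fh_\beta\|_{L^2(\mu)}$ grows polynomially in $|\beta|$.

**Step 2: Two families of operators.** Give $\mathcal P_\ell$ the inner product of $L^2(\mu)$, and let $\Pi_\ell$ be the orthogonal projection onto it, acting in $x$. Define $X_\ell,Y_\ell:(\mathcal P_\ell)^d\to\mathcal P_{\ell+L}\otimes L^2(z)$ by

$$X_\ell p=\Pi_{\ell+L}\langle p,\nabla_xG\rangle,\qquad Y_\ell p=\langle p,V\rangle,$$

where the brackets denote the pointwise inner product in $\mathbb R^d$. Put $\omega_\ell=(1-\rho)^{d+1}\rho^\ell$, so that $\sum_{\ell\ge b}\omega_\ell=(1-\rho)^d\rho^b$. Computing traces in the basis $h_\beta e_i$ and using (6), we get

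$$\sum_{\ell\ge0}\omega_\ell\operatorname{tr}(Y_\ell^*X_\ell)=\mathbb E\langle\nabla_xG,V\rangle. \tag{8}$$

**Step 3: Three estimates.** By the chain rule,

$$\langle p,\nabla_xG\rangle=\sum_{l=1}^N\partial_l\Phi\cdot\langle p,\nabla q_l\rangle,\qquad\langle p,\nabla q_l\rangle\in\mathcal P_{\ell+D-1}.$$

Thus $\operatorname{rank}X_\ell\le N\dim\mathcal P_{\ell+D-1}$. Since $\sum_\ell\omega_\ell\dim\mathcal P_\ell=1$,

$$\sum_\ell\omega_\ell\operatorname{rank}X_\ell\le N\rho^{1-D}. \tag{9}$$

Write $\|\cdot\|_{S_p}$ for the Schatten norms. We have

$$\sum_\ell\omega_\ell\|X_\ell\|_{S_2}^2=(1-\rho)^d\,\mathbb E_z\sum_{i,\beta,\beta'}\rho^{\max(|\beta|,|\beta'|-L)}\Big(\int h_\beta h_{\beta'}\,\partial_{x_i}G\,d\mu\Big)^2.$$

The power of $\rho$ is at most $4^L(4\rho)^{|\beta|}4^{-|\beta'|}$. Apply (7) with $r=4\rho$ and $s=1/4$. The resulting correlation is at most $1/2$, so (3) and $n2^{1-n}\le1$ give

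$$\sum_\ell\omega_\ell\|X_\ell\|_{S_2}^2\le4^L\|G\|^2. \tag{10}$$

The entries of $Y_\ell^*Y_\ell$ are $\int h_\beta h_{\beta'}\,\mathbb E_z[V_iV_j]\,d\mu$, with $|\beta|,|\beta'|\le\ell$. Use $\rho^{\max(|\beta|,|\beta'|)}\le\rho^{(|\beta|+|\beta'|)/2}$, apply (7) with $r=s=\sqrt\rho$, and sum over $i,j$:

$$\sum_\ell\omega_\ell\|Y_\ell\|_{S_4}^4\le\mathbb E\langle V(x,z),V(x',z')\rangle^2. \tag{11}$$

**Step 4: Combination.** Hölder's inequality for Schatten norms gives

$$|\operatorname{tr}(Y_\ell^*X_\ell)|\le\|X_\ell\|_{S_{4/3}}\|Y_\ell\|_{S_4}\le(\operatorname{rank}X_\ell)^{1/4}\|X_\ell\|_{S_2}\|Y_\ell\|_{S_4}.$$

Insert this into (8), apply Hölder's inequality in $\ell$ with exponents $4,2,4$, and use (9)–(11). ∎

**Proposition 1.** *Let $G$ be a network with $N$ first-layer neurons of type $\mathcal F$. For every tensor $T$ of order $n\ge1$ with $\|T\|\le1$, every leg $j$, and every $0<\rho\le1/16$,*

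$$|\langle\Psi_n(G),T\rangle|^4\le C_0N\|G\|^4\big(\rho+\rho^{1-D}[T]_j^2\big), \tag{12}$$

*where $C_0$ depends only on $n$ and $D$.*

*Proof.* Since $\Psi_n(G)$ is symmetric, we may take $j=1$. Both sides are continuous in $G\in L^2$, and $C_c^\infty(\mathbb R^N)$ is dense in $L^2$ of the law of $(q_1,\dots,q_N)$. We may therefore assume $\Phi\in C_c^\infty$. Define $V_i=I_{n-1}(T(i,\cdot))$. Gaussian integration by parts gives $\langle\Psi_n(G),T\rangle=\mathbb E\langle\nabla G,V\rangle$.

**Step 1: Type $\mathcal P_D$.** Apply Lemma 1 without $z$ and with $L=n-1$. We must bound

$$\sum_{i,k}\mathbb E\,V_i(x)V_k(x)V_i(x')V_k(x'),$$

where the correlation $u$ satisfies $u^2\le4\rho$. By the diagram formula for Wick products [21, Ch. 3], this is a sum over pairings of the $4(n-1)$ Gaussian legs in which no pair lies within one factor. A pair joining an $x$-factor to an $x'$-factor has weight $u$, and the other pairs have weight one.

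Fix a pairing with $p$ pairs between the two $x$-factors. It has $2(n-1-p)$ pairs of weight $u$, and $p$ pairs between the two $x'$-factors. Contracting the first two copies of $T$ along their $p$ pairs gives a tensor of norm at most $\|T\|_A\|T\|$. Here $A$ is the set of uncontracted legs of the first copy, so $1\in A$ and $|A|=n-p$. The last two copies give the same bound with a set $A'\ni1$ of the same size.

The remaining summation is an inner product of these two tensors, after a permutation of legs. The pairing thus contributes at most $(4\rho)^{|A|-1}\|T\|_A\|T\|_{A'}$. This is at most $[T]_1^2$ if $|A|\le D$, and at most $(4\rho)^D$ otherwise. Now (5) gives (12).

**Step 2: Type $\mathcal Q$.** In this step $[T]_1$ refers to type $\mathcal Q$. Let $\Delta_{ab}$ keep the entries with $i_a=i_b$ and set the others to zero. This map is the average of multiplication by $\varepsilon_{i_a}\varepsilon_{i_b}$ over random signs $\varepsilon\in\{\pm1\}^d$, so it increases none of the norms $\|\cdot\|_A$.

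Write $T=\sum_\lambda T^\lambda$ according to the partition $\lambda$ of $[n]$ that records which indices are equal. The map $T\mapsto T^\lambda$ is a product of the commuting maps $\Delta_{ab}$ and $1-\Delta_{ab}$. Hence $\|T^\lambda\|\le1$ and $\|T^\lambda\|_{\{1\}}\le C[T]_1$. We bound each $T^\lambda$ separately.

Suppose first that leg $1$ is not a singleton of $\lambda$. If $b\ne1$ is in its class, then

$$\|T^\lambda\|_{\{1,b\}}\le C\|\Delta_{1b}T\|_{\{1,b\}}\le C[T]_1 .$$

If $b$ is outside its class, the $\{1,b\}$-flattening is block diagonal, with one block for each value of $i_1$. Its norm is then at most $\max_i\|T^\lambda(i,\cdot)\|\le\|T^\lambda\|_{\{1\}}$. Step 1 with $D=2$ therefore gives the required bound.

Suppose next that leg $1$ is a singleton. Choose $J\subset[d]$ uniformly at random, and let $T^{\lambda,J}$ be the restriction of $T^\lambda$ to $J\times(J^c)^{n-1}$. Then $T^\lambda=2^{|\lambda|}\mathbb E_JT^{\lambda,J}$, where $|\lambda|$ is the number of classes. The field $V$ associated with $T^{\lambda,J}$ has components only in $J$ and depends only on $z=x_{J^c}$.

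Each neuron of type $\mathcal Q$ is a polynomial in $z$, two linear forms of $x_J$, and one quadratic form of $x_J$. Apply Lemma 1 in the variables $(x_J,z)$, with $3N$ features, $L=0$, and $\rho=1/16$:

$$|\langle\Psi_n(G),T^{\lambda,J}\rangle|^4\le48N\|G\|^4\|\Sigma\|_{S_2}^2,\qquad\Sigma=\mathbb E\,VV^\top.$$

By (2), $\operatorname{tr}\Sigma\le C$ and $\|\Sigma\|_{\rm op}\le C\|T^{\lambda,J}\|_{\{1\}}^2\le C[T]_1^2$. Thus $\|\Sigma\|_{S_2}^2\le C[T]_1^2$. Averaging over $J$ and summing over $\lambda$ completes the proof. ∎

**Remark 1.** Take $h=d^{-1/2}\sum_i(x_i^3-3x_i)$, any quadratics $q_l$, and $G=\mathbb E[h\mid q_1,\dots,q_N]$. For large $d$, (12) with $\rho=d^{-1/2}$ gives $\|G\|^4\le CN/\sqrt d$. So $o(\sqrt d)$ quadratic measurements, even of infinite precision, predict a vanishing fraction of the variance of $h$.

### 3.3 Efficiency: The Converse of Barron's Theorem

Proposition 1 will show that any one leg of $\Psi_n(G)$ can be placed in a small admissible block. We need this for all legs at once. The difficulty is that blocks chosen for different legs overlap, and their projections do not commute. The next two lemmas deal with this.

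**Lemma 2.** *Let $\Psi=\Xi+\nu\sum_l\pi_la_l$, where $\nu\ge0$, $\pi$ is a probability vector, and $\|a_l\|\le1$. Let $P_l$ be orthogonal projections with $P_la_l=a_l$, and put $\bar P=\sum_l\pi_lP_l$. For every integer $K\ge1$, the operator $Z=1-(1-\bar P)^K$ is a contraction and*

$$\|\Psi-Z\Psi\|\le\|\Xi\|+\nu/\sqrt K.$$

*Proof.* Since $0\le\bar P\le1$, both $Z$ and $1-Z$ are contractions. For a unit tensor $T$, put $T'=(1-\bar P)^KT$. Then

$$\Big|\sum_l\pi_l\langle a_l,T'\rangle\Big|\le\sum_l\pi_l\|P_lT'\|\le\langle\bar PT',T'\rangle^{1/2}\le\max_{0\le t\le1}\sqrt t\,(1-t)^K\le K^{-1/2}.$$

Taking the supremum over $T$ proves the claim. ∎

For an admissible unit tensor $a$ on a set $A$ of legs, the associated *block projection* is the orthogonal projection onto the tensors of the form $a\otimes w$.

Consider block projections $P_1,\dots,P_M$ with blocks $A_1,\dots,A_M$. For $S\subset[M]$, let $P_S$ be the product of the $P_t$ with $t\in S$, applied in increasing order of the *time* $t$. Then

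$$(1-P_M)\cdots(1-P_1)=\sum_{S\subset[M]}(-1)^{|S|}P_S .$$

Call $S$ *covering* if $\bigcup_{t\in S}A_t=[n]$. The *covering part* of the product is the sum restricted to covering sets. It may have exponentially many terms, but it obeys a polynomial bound.

**Lemma 3.** *For every tensor $\Psi$ of order $n$,*

$$\Big\|\sum_{S\text{ covering}}(-1)^{|S|}P_S\Psi\Big\|_{\rm sp}\le(M+1)^{nD}\|\Psi\|.$$

*Proof.* **Step 1: A block projection splits products.** Let $P$ be the block projection of $a$ on $A$. Let $b_1,\dots,b_s$ be unit tensors on the sets $B_1,\dots,B_s$ of a partition of the legs. Take singular value decompositions $b_i=\sum_\alpha\lambda_{i\alpha}\,y_{i\alpha}\otimes b'_{i\alpha}$ between $B_i\cap A$ and $B_i\setminus A$. Then

$$P\bigotimes_ib_i=\sum_{\alpha_1,\dots,\alpha_s}\Big(\prod_i\lambda_{i\alpha_i}\Big)\Big\langle a,\bigotimes_iy_{i\alpha_i}\Big\rangle\;a\otimes\bigotimes_ib'_{i\alpha_i}. \tag{13}$$

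By the Cauchy–Schwarz and Bessel inequalities, the absolute values of the coefficients sum to at most one. A factor disjoint from $A$ is unchanged, and a factor meeting $A$ loses at least one leg. For every neuron type, an admissible factor therefore stays admissible or disappears.

**Step 2: Grouping the covering sets.** Fix a covering set $S$, and make three definitions.

- A time $t\in S$ is *closing* if some leg of $A_t$ belongs to no later block of $S$.
- A leg is *guarded at time* $t\in[M+1]$ if the latest time in $S$ before $t$ whose block contains that leg exists and is closing.
- The *skeleton* $S_0$ consists of the times $t\in S$ that are closing, or whose block contains a leg guarded at $t$.

There are at most $n$ closing times. Each has at most $D-1$ legs that occur again, and every other time of the skeleton is the next occurrence of such a leg. Hence $|S_0|\le nD$, and there are at most $(M+1)^{nD}$ skeletons.

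Removing a time of $S\setminus S_0$ does not change the last occurrence of any leg. The set stays covering and keeps its closing times. The legs of the removed block were unguarded both just before and just after that time, so the guarded legs at all times are unchanged too.

Conversely, suppose $t\notin S$ and no leg of $A_t$ is guarded at $t$. Since $S$ is covering, every leg of $A_t$ occurs later in $S$. Adding $t$ therefore changes neither the closing times nor the guarded legs.

It follows that the covering sets with skeleton $S_0$ are exactly the sets $S_0\cup S'$ with $S'\subset S_1$. Here $S_1$ consists of the times $t\notin S_0$ for which no leg of $A_t$ is guarded at $t$, relative to $S_0$. Their total contribution is $\pm O_M\cdots O_1\Psi$, where

$$O_t=\begin{cases}P_t,&t\in S_0,\\ 1-P_t,&t\in S_1,\\ 1,&\text{otherwise.}\end{cases}$$

**Step 3: Bounding one group.** Assume $\|\Psi\|=1$. We claim that $O_{t-1}\cdots O_1\Psi$ lies in the absolutely convex hull of the tensors $b\otimes w$, where $b$ is an atom on the legs guarded at $t$ and $w$ is a unit tensor on the other legs. At $t=1$ no leg is guarded, so the claim holds.

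If $t\notin S_0$, the guarded legs do not change, and $O_t$ is a contraction acting on $w$ alone. If $t\in S_0$, apply (13) to the factors of $b$ together with $w$. When $t$ is closing, the legs of $A_t$ become guarded, and the new factor $a$ joins $b$. Otherwise they become unguarded, and $a$ joins $w$. This proves the claim by induction.

All legs are guarded at time $M+1$. Each group thus has split norm at most one, and summing over the skeletons proves the lemma. ∎

**Proposition 2.** *Let $G$ be a network with $N$ first-layer neurons of type $\mathcal F$ and $\|G\|\le1$. For $n\ge1$ and $\theta>0$, there is a tensor $\Psi'$ with*

$$\|\Psi_n(G)-\Psi'\|\le\theta,\qquad\|\Psi'\|_{\rm sp}\le CN^{D^2n}.$$

*Proof.* Put $\Psi=\Psi_n(G)$ and

$$\theta'=\frac\theta{2n},\qquad\rho=\min\Big(\frac1{16},\frac{\theta'^4}{2C_0N}\Big),\qquad\delta=\rho^{D/2},\qquad K=\lceil\delta^{-2}\rceil\le CN^D.$$

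Fix a leg $j$. By (12), $|\langle\Psi,T\rangle|\le\theta'$ whenever $\|T\|\le1$ and $[T]_j\le\delta$. By homogeneity, for all $T$,

$$\langle\Psi,T\rangle\le\theta'\|T\|+(\theta'/\delta)[T]_j .$$

The right side is the support function of a compact convex set, which must therefore contain $\Psi$. That is,

$$\Psi=\Xi+(\theta'/\delta)\sum_l\pi_l\,a_l\otimes w_l,\qquad\|\Xi\|\le\theta',$$

where $\pi$ is a probability vector, the $w_l$ are unit tensors, and each $a_l$ is an admissible unit tensor on a block containing $j$. Apply Lemma 2 with the block projections of the $a_l$. It gives a contraction $Z_j=1-(1-\bar P_j)^K$ with $\|\Psi-Z_j\Psi\|\le2\theta'$.

Set $\Psi'=Z_n\cdots Z_1\Psi$. Telescoping gives $\|\Psi-\Psi'\|\le2n\theta'=\theta$.

To bound the split norm, divide $[nK]$ into $n$ consecutive groups of $K$ times. At each time in group $j$, independently choose a random block projection with mean $\bar P_j$ and with block containing $j$. Then

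$$Z_n\cdots Z_1=\mathbb E\sum_{J\subset[n]}(-1)^{|J|}\prod_{t\text{ in the groups of }J}(1-P_t),$$

with factors applied in increasing time. A noncovering set $S$ misses some leg $j$, so it contains no time of group $j$. Its terms for $J\not\ni j$ and for $J\cup\{j\}$ cancel. We may thus replace each product by its covering part. Lemma 3 and (2) yield

$$\|\Psi'\|_{\rm sp}\le2^n(nK+1)^{nD}\sqrt{n!}\le CN^{D^2n}.\qquad∎$$

It remains to turn tensors back into neurons.

**Lemma 4.** *If $T$ has order $n\geq 1$ and $\|T\|_{\rm sp}\le\nu$, then for every $\theta>0$ there is a function $g$ with*

$$\|I_n(T)-g\|\le\theta,\qquad\|g\|_{\mathcal B(\mathcal F)}\le C\nu\log^C(2+\nu).$$

*Proof.* For type $\mathcal P_D$ let $\mathcal L=\mathcal P_D$. For type $\mathcal Q$ let $\mathcal L$ be the span of $1$, the $x_i$, and the $x_i^2$. In both cases $\mathcal L$ is a linear space contained in $\mathcal F$.

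Consider an atom with factors $a_1,\dots,a_s$ of orders $n_1,\dots,n_s$. By the definition of $H_n$,

$$I_n\Big(\bigotimes_la_l\Big)=\mathbb E_y\prod_{l=1}^sp_l(x,y),\qquad p_l(x,y)=\langle a_l,(x+\mathrm iy)^{\otimes n_l}\rangle.$$

Distinct monomials in $x+\mathrm iy$ are orthogonal, so $\mathbb E|p_l|^2\le2^{n_l}n_l!$. By (4), all moments of $p_l$ are bounded. Hölder's inequality then gives $\mathbb E_y\prod_l\|p_l(\cdot,y)\|\le C$.

For fixed $y$, the real and imaginary parts of $p_l(\cdot,y)$ belong to $\mathcal L$. Expand the real part of the product, normalize the factors, and use the polarization identity

$$v_1\cdots v_s=\frac1{s!}\,\mathbb E_{\varepsilon\in\{\pm1\}^s}\Big[\varepsilon_1\cdots\varepsilon_s\Big(\sum_l\varepsilon_lv_l\Big)^s\Big].$$

This writes $I_n(T)$ as an integral of powers $v^s$, with $v\in\mathcal L$, $\|v\|\le1$, and $1\le s\le n$, against a signed measure of total variation at most $C\nu$.

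For $s=1$ use $v=\sigma(v)-\sigma(-v)$. For $s\ge2$ and $\tau\ge1$, replace $v^s$ by

$$s(s-1)\int_0^\tau\big[\sigma(v-b)+(-1)^s\sigma(-v-b)\big]b^{s-2}\,db .$$

This function has Barron norm at most $C\tau^s$. It equals $v^s$ where $|v|\le\tau$, and differs from it by at most $|v|^s$ elsewhere. By (4), the total error is at most $C\nu e^{-c\tau^{2/D}}$. Choose $\tau=C\log^{D/2}(2+\nu)$ with $C$ large enough. ∎

**Theorem 1 (Converse of Barron's theorem).** *Let $\mathcal F$ be a neuron type of degree $D$, and let $0<\eta\le1$. There is a constant $C=C(D,\eta)$ such that the following holds in every dimension. If $\|f\|\le1$, $\|\nabla f\|\le1$, and $G$ is any network with $N$ first-layer neurons of type $\mathcal F$, then there is a function $g$ with*

$$\|f-g\|\le\|f-G\|+\eta,\qquad\|g\|_{\mathcal B(\mathcal F)}\le C\,N^{5D^2/\eta^2}.$$

**The sketch of proof.** The target has little mass in high Hermite degrees, so we may discard those degrees of $G$. Proposition 2 replaces each remaining Hermite tensor by a tensor of small split norm. Lemma 4 realizes that tensor with normalized ReLU neurons.

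*Proof.* **Step 1: Truncation.** If $\|f-G\|>1$, take $g=0$. Otherwise $\|G\|\le2$. Put $m=\lfloor4/\eta^2\rfloor$. By (3) and orthogonality,

$$\Big\|f-\sum_{n\le m}G_n\Big\|\le\frac\eta2+\|f-G\|.$$

**Step 2: Replacement.** The constant $G_0=G_0\,\sigma(1)$ has Barron norm at most $2$. For $1\le n\le m$, apply Proposition 2 to $G/2$ and then Lemma 4. By (2), $G_n$ is within $\eta/(2m)$ of a function of Barron norm at most $CN^{D^2n}\log^C(2N)$.

Let $g$ be the sum of these functions and $G_0$. It has the required error, and its norm is at most $CN^{D^2m+1}\le CN^{5D^2/\eta^2}$. ∎

**Corollary 1.** *Let $f_d:\mathbb R^d\to\mathbb R$ satisfy $\|f_d\|\le1$ and $\|\nabla f_d\|\le1$. For each neuron type $\mathcal F$, the following are equivalent.*

1. *For every $\epsilon>0$, error $\epsilon$ is achieved by arbitrary networks whose number of first-layer neurons is bounded in $d$.*
2. *For every $\epsilon>0$, the norm $B_{\mathcal F}(f_d,\epsilon)$ is bounded in $d$.*
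3. *For every $\epsilon>0$, error $\epsilon$ is achieved by one-hidden-layer ReLU networks whose width is bounded in $d$.*

*The same holds if "bounded" is replaced throughout by "polylogarithmic" or by "$d^{o(1)}$".*

*Proof.* Theorem 1 gives 1⇒2, inequality (1) gives 2⇒3, and 3⇒1 is immediate. ∎

**Remark 2 (Optimal exponent).** The order $\eta^{-2}$ in Theorem 1 cannot be improved. Take $d=N$ large and fix $k>D$. Let $\Gamma$ be a standard Gaussian element of the span of the Hermite polynomials of degree exactly $k$, a space of dimension $\Theta(N^k)$.

Since $\|\sigma(v)-\sigma(v')\|\le\|v-v'\|$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{v\in\mathcal P_D,\ \|v\|\le1}|\langle\Gamma,\sigma(v)\rangle|\le2\sqrt{\dim\mathcal P_D}\,.$$

Also $\|\Gamma\|\ge cN^{k/2}$ with high probability. So some unit vector $F$ of this space satisfies $|\langle F,\sigma(v)\rangle|\le CN^{(D-k)/2}$ for all such $v$.

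The target $f=F/\sqrt k$ satisfies the hypotheses of Theorem 1 and is an exact function of $N$ linear features. Put $\eta=1/(2\sqrt k)$. If $\|f-g\|\le\eta$, then $\langle g,F\rangle\ge\eta$, and therefore

$$\|g\|_{\mathcal B(\mathcal F)}\ge cN^{(k-D)/2}=cN^{1/(8\eta^2)-D/2}.$$

### 3.4 Efficiency: Quadratic Versus Conventional Neurons

We now return to the comparison in [1, Theorem 5], where the target lies in the quadratic Barron space and the competitor is a shallow conventional network. Lying outside the conventional Barron space does not by itself force large width. For example, $x_1^2$ is not Lipschitz and so is not in $\mathcal B(\mathcal P_1)$, but it depends on one variable. The relevant quantity is the approximate norm.

**Definition 4 (Conventional width).** Let $W(f,\epsilon)$ be the least $N\ge1$ such that $\|f-\sum_{l\le N}\phi_l(w_l^\top x)\|\le\epsilon$ for some unit vectors $w_l$ and some Gaussian square-integrable functions $\phi_l$.

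Each neuron may have its own activation, and the weights are unrestricted.

**Theorem 2.** *For $0<\eta\le1$ there is a constant $C=C(\eta)$ such that the following holds in every dimension. Let $\|f\|_{\mathcal B(\mathcal P_2)}\le1$ and $\epsilon>0$, and put $N=W(f,\epsilon)$. Then*

$$B_{\mathcal P_1}(f,\epsilon+\eta)^2\le CN\log^C(2N),\qquad W(f,\epsilon+\eta)\le C\big(1+B_{\mathcal P_1}(f,\epsilon)^2\big).$$

*In particular, this holds on the unit ball of $\mathcal B(\mathcal Q)$.*

**The sketch of proof.** The Hermite tensors of $f$ are nearly bounded mixtures of products of vectors and matrices. We project the Hermite tensors of the competing network onto the diagonals defined by these matrices. The diagonal of a matrix of rank $N$ and unit Euclidean norm has $\ell^1$ norm at most $\sqrt N$.

*Proof.* The second inequality follows from (1). For the first, let $G$ be a sum of $N$ ridge functions with $\|f-G\|\le\epsilon$. As before, we may assume $\|G\|\le2$. Each ridge function has Hermite tensor $c\,w_l^{\otimes n}$, so $\Psi_n(G)$ is a sum of $N$ rank-one tensors. Since $\|\nabla f\|\le\sqrt2$, the part of $f$ above degree $m=\lfloor8/\eta^2\rfloor$ has norm at most $\eta/2$.

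**Step 1: Structure of the target.** Fix $1\le n\le m$ and put $\theta=\eta/(4m)$. Apply Proposition 2, for type $\mathcal P_2$ and a single first-layer neuron, to each $\sigma(v)$ in a representation of $f$. By convexity,

$$\Psi_n(f)=\Xi+\nu\sum_l\pi_la_l,\qquad\|\Xi\|\le\theta,\quad\nu\le C,$$

where each $a_l$ is a product of unit vectors and unit matrices.

**Step 2: Diagonal projections.** Define an orthogonal projection $P_l$ as a tensor product over the factors of $a_l$. For a vector factor, project onto its span. For a matrix factor with full singular value decomposition $\sum_i\lambda_i\,b_i\otimes b_i'$, project onto $\operatorname{span}\{b_i\otimes b'_i\}$. Then $P_la_l=a_l$. We claim that

$$\|P_lT\|_*\le\|T\|_*\ \text{ for all }T,\qquad\|P_l\Psi_n(G)\|_*\le\sqrt N\,\|\Psi_n(G)\|. \tag{14}$$

The first bound follows from $\sum_i|\langle y,b_i\rangle\langle y',b_i'\rangle|\le\|y\|\|y'\|$, applied to each matrix factor.

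For the second, contract $\Psi_n(G)$ with the vector factors. Flatten the result, using the first legs of the matrix factors for rows and the second legs for columns. This matrix has rank at most $N$ and Euclidean norm at most $\|\Psi_n(G)\|$. The coefficients of $P_l\Psi_n(G)$ on unit rank-one tensors are its diagonal entries with respect to two orthonormal bases. Their absolute sum is at most its trace norm, which proves (14).

**Step 3: The approximant.** Apply Lemma 2 with $K=1+\lceil\nu^2/\theta^2\rceil\le C$. It gives a contraction

$$Z^{(n)}=1-(1-\bar P)^K=\sum_{k<K}(1-\bar P)^k\bar P$$

with $\|(1-Z^{(n)})\Psi_n(f)\|\le2\theta$. By (14),

$$\|Z^{(n)}\Psi_n(G)\|_*\le2^K\sqrt N\,\|\Psi_n(G)\|\le C\sqrt N.$$

Put $Z^{(0)}=1$ and $\tilde g=\sum_{n\le m}I_n(Z^{(n)}\Psi_n(G))/n!$. Then

$$\sum_{n\le m}f_n-\tilde g=\sum_{n\le m}\frac{I_n\big(Z^{(n)}\Psi_n(f-G)\big)}{n!}+\sum_{n\le m}\frac{I_n\big((1-Z^{(n)})\Psi_n(f)\big)}{n!}.$$

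By (2) and orthogonality, the first sum has norm at most $\epsilon$, and the second at most $2\theta\sqrt m\le\eta/4$. Lemma 4 for type $\mathcal P_1$ approximates $\tilde g$ within $\eta/4$ by a function of Barron norm at most $C\sqrt N\log^C(2N)$. The total error is at most $\epsilon+\eta$. ∎

For the neuron behind the concentric-hypersphere experiment of [1], the width can be computed exactly. Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $\mathrm{He}_j/\sqrt{j!}$ of one variable, and put $E_k=(\sum_{j>k}\hat\sigma_j^2)^{1/2}$.

**Theorem 3.** *Let $f_d(x)=\sigma\big((\sum_ix_i^2-d)/\sqrt{2d}\big)$, a single neuron of type $\mathcal Q$. If $k\ge1$ and $E_k<\epsilon<E_{k-1}$, then $W(f_d,\epsilon)=\Theta(d^k)$ as $d\to\infty$.*

*Proof.* **Step 1: Expansion.** Put $\xi_i=(x_i^2-1)/\sqrt2$ and $p_r=d^{-r/2}\sum_i\xi_i^r$, so that $f_d=\sigma(p_1)$. The functions

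$$U_j=\binom dj^{-1/2}\sum_{|S|=j}\ \prod_{i\in S}\xi_i$$

are orthonormal. In every $L^p$ with $p<\infty$, the variable $p_1$ stays bounded, $p_2\to1$, and $p_r\to0$ for $r\ge3$. Newton's identities then give the classical limit $\|U_j-\mathrm{He}_j(p_1)/\sqrt{j!}\|\to0$. By the central limit theorem,

$$\langle f_d,U_j\rangle\to\hat\sigma_j,\qquad\|f_d\|^2\to\sum_j\hat\sigma_j^2.$$

**Step 2: Upper bound.** The error of $\sum_{j\le k}\hat\sigma_jU_j$ tends to $E_k<\epsilon$. This function is a sum of $O(d^k)$ polynomials, each of degree at most $2k$ in at most $k$ variables. By polarization, each of them is a sum of $O(1)$ ridge functions.

**Step 3: Lower bound.** Let $G$ be a sum of $N$ ridge functions with $\|f_d-G\|\le\epsilon$, so that $\|G\|\le2$. The numbers $2^{j/2}\langle G,\prod_{i\in S}\xi_i\rangle$, for $|S|=j$, occupy distinct diagonal positions in the square flattening of $\Psi_{2j}(G)$. That matrix has rank at most $N$, so

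$$|\langle G,U_j\rangle|\le C_j\sqrt{N/d^j}.$$

Suppose $N=o(d^k)$ along a subsequence. Then these inner products tend to zero for every fixed $j\ge k$. Bessel's inequality gives $\liminf\|f_d-G\|\ge E_{k-1}>\epsilon$, a contradiction. ∎

**Remark 3.** Table 1 lists some values. They follow from $E_1\approx0.301$, $E_2=E_3\approx0.106$, $E_4=E_5\approx0.068$, and $E_6\approx0.051$. If the conventional neurons must use ReLU, the same widths suffice up to logarithmic factors, by Theorem 2 and (1). Since $E_k>0$ for all $k$, no fixed power of $d$ suffices for all accuracies.

**Table 1.** Width of a one-hidden-layer network that approximates the spherical neuron.

| Error | Quadratic neurons | Conventional neurons (any weights and activations) |
|---|---|---|
| $0.2$ | $1$ | $\Theta(d^2)$ |
| $0.1$ | $1$ | $\Theta(d^4)$ |
| $0.06$ | $1$ | $\Theta(d^6)$ |

## 4 Discussion and Conclusion

For Gaussian inputs and Sobolev targets, the Barron norm of a neuron type describes exactly what a dimension-free number of such neurons can approximate. Large weights, irregular activations, and further layers reduce the required first-layer width by at most a polynomial. For targets in the quadratic Barron ball, the conventional width is the square of the approximate conventional Barron norm, up to logarithmic factors. These results give a precise form, and a proof, of the comparison proposed in [1].

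The results have limits. The proofs use the Gaussian distribution, and the constants grow rapidly as $\eta\to0$. Theorem 1 is informative when the first layer is narrow relative to the dimension, and it gives no lower bound for deep networks with a wide first layer. Two questions remain: whether the converse holds for other input distributions, and whether, for shallow networks and general targets, its exponent can be made independent of $\eta$, as it is in Theorem 2.

## References

[1] F.-L. Fan, H.-C. Dong, Z. Wu, L. Ruan, T. Zeng, Y. Cui, and J.-X. Liao, "One neuron saved is one neuron earned: On parametric efficiency of quadratic networks," arXiv:2303.06316, 2023.

[2] F. Fan, W. Cong, and G. Wang, "A new type of neurons for machine learning," *Int. J. Numer. Methods Biomed. Eng.*, vol. 34, 2018.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

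[4] W. E, C. Ma, and L. Wu, "The Barron space and the flow-induced function spaces for neural network models," *Constr. Approx.*, vol. 55, 2022.

[5] J. W. Siegel and J. Xu, "Characterization of the variation spaces corresponding to shallow neural networks," *Constr. Approx.*, vol. 57, 2023.

[6] G. Vardi and O. Shamir, "Neural networks with small weights and depth-separation barriers," arXiv:2006.00625, 2020.

[7] D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis, "On the approximation power of two-layer networks of random ReLUs," arXiv:2102.02336, 2021.

[8] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *COLT*, 2016.

[9] F. Fan, J. Xiong, and G. Wang, "Universal approximation with quadratic deep networks," *Neural Networks*, vol. 124, 2020.

[10] J.-X. Liao et al., "Heterogeneous autoencoder empowered by quadratic neurons," arXiv:2204.01707, 2022.

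[11] E. Nichani, A. Damian, and J. D. Lee, "Provable guarantees for nonlinear feature learning in three-layer neural networks," arXiv:2305.06986, 2023.

[12] C. Bortolotto, F. Ganacim, and R. I. Oliveira, "Depth separation for neural networks under Gaussian measure," arXiv:2610.28800, 2026.

[13] "Depth separation and sharp approximation bounds under product distributions," arXiv:2612.41251.

[14] N. Kayal, "An exponential lower bound for the sum of powers of bounded degree polynomials," ECCC TR12-081, 2012.

[15] F. Wei, K.-W. Wu, Z. Liu, and Z.-W. Liu, "Robust exponential lower bounds for fermionic and bosonic Gaussian ranks," arXiv:2610.02172, 2026.

[16] O. Reardon-Smith, "Exponential lower bounds on ranks in fermionic and bosonic linear optics," arXiv:2610.03699, 2026.

[17] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Comput. Complexity*, vol. 6, 1997.

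[18] D. M. Kane, "A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions," *Ann. Probab.*, vol. 45, 2017.

[19] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," *STOC*, 2014.

[20] T. Ananyan and M. Hochster, "Small subalgebras of polynomial rings and Stillman's conjecture," *J. Amer. Math. Soc.*, vol. 33, 2020.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
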